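# Learning to Cool: The Running Time of Tuning an Annealing Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing is a standard local search method whose success depends on a cooling schedule, a nonincreasing sequence of $m$ temperatures. When many related problems must be solved, the schedule can be learned. How much computation does this take? Blum, Dan and Seddighin (2021) posed this question and gave efficient algorithms under a structural model of the search. Without such a model, their analysis gives time $\exp(\tilde O(\sqrt m))$. We show that the right exponent is $2/5$. An $\varepsilon$-optimal schedule can be learned in time $\exp(\tilde O((m/\varepsilon)^{2/5}))$, offline or online, by observing only whether each run succeeds. Under the randomized Exponential Time Hypothesis the exponent cannot be lowered, even for a single instance and even if the learner may return a longer schedule. We also show, unconditionally, that for constant $\varepsilon$ a near-optimal schedule needs $\tilde\Theta(m^{2/5})$ distinct temperatures in the worst case. Our starting point is the idea of Khodak et al. (2024) that randomness around a threshold makes an algorithm's expected cost regular in its parameter.

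## 1 Introduction

Simulated annealing walks on a graph of candidate solutions. It accepts every improving move, and accepts a worsening move with a probability set by the current temperature. Good temperatures depend on the problem, which makes them a natural target for data-driven algorithm design (Gupta & Roughgarden, 2017).

Blum et al. (2021) formalized this task and asked for two quantities: the number of instances a learner needs, and its total running time, which they call the *simulation complexity*. We study the second. Their discretization leaves $\exp(\tilde O(\sqrt m))$ schedules to try. They show that its set of $\tilde O(\sqrt m)$ temperatures cannot be made much smaller, and they turn to a stylized model to obtain fast algorithms. Can a learner beat this enumeration on arbitrary instances? If so, by how much?

We approach these questions through an idea from the tuning of linear system solvers. The iteration count of a solver is discontinuous in its parameter, because it records when a residual crosses a threshold. Khodak et al. (2024) show that for random inputs the *expected* count is Lipschitz, since the residual is spread out on the same scale on which the parameter moves it. A bandit algorithm on a grid can then tune the solver. The acceptance test of annealing is also a threshold crossing with this property, and its randomness comes from the algorithm itself. Lipschitzness alone gives $\sqrt m$ again, but carrying the argument one order further gives the optimal exponent.

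### 1.1 Core contributions

Our first result is an algorithm. We show that every schedule can be imitated, on all instances at once, by a random schedule with $\tilde O((m/\varepsilon)^{2/5})$ constant-temperature stages. Searching over such schedules takes time $\exp(\tilde O((m/\varepsilon)^{2/5}))$ and needs no assumption on the search graphs.

Our second result is a matching lower bound. Assume the randomized Exponential Time Hypothesis (ETH), which says that for some $c>0$ no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{cn})$. Then $2/5$ cannot be replaced by a smaller constant. This holds for every constant $\varepsilon<1$, and for polynomially small $\varepsilon$ down to $m^{-1/5}$. For polynomially bounded energies and constant accuracy, the simulation complexity is therefore $\exp(m^{2/5\pm o(1)})$.

**Remark 1.1.** Two related quantities are determined with no complexity assumption: the number of temperatures that a near-optimal schedule needs, and the logarithm of the size of the smallest list that always contains one. Both are $\tilde\Theta(m^{2/5})$.

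### 1.2 Technical and theoretical contributions

1. We extend regularity of the expected cost from one parameter to a whole schedule, and from deterministic to random perturbations. For unbiased perturbations the leading error term vanishes.
2. We use a list that approximates each schedule by a *mixture* of its members. This suffices for optimization, and it avoids the $\sqrt m$ barrier for temperature grids.
3. We encode independent set in temperature drops that are individually too small for a run to detect. A quadratic statistic detects them jointly, and monotonicity of the schedule supplies the nonnegativity constraint of the Motzkin–Straus program.

### 1.3 Related work and comparisons

Appendix A compares our bounds with those of Blum et al. (2021), describes what we take from Khodak et al. (2024), and credits the other tools used in the proofs.

## 2 A second-order analysis of learning the schedule

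We first define the problem, then bound the effect of perturbing a schedule, and finally derive the learning guarantees.

### 2.1 Setup

We use the model of Blum et al. (2021), with the sign convention that low energy is good. An *instance* $I$ consists of a finite search graph, a start node, a set of *acceptable* nodes, and an energy in $\{1,\dots,e_{\max}\}$ for each node. The graph may be exponentially large and is accessed by local queries. It may be directed or undirected (c.f. Appendix C.6).

We work with inverse temperatures, so a *schedule* is a nondecreasing vector $\beta\in[0,\infty]^m$. A *stage* is a maximal run of equal entries.

> **Algorithm 1: Simulated annealing in threshold form.** For $t=1,\dots,m$:
> 1. Propose a uniformly random neighbor of the current node, and let $\Delta$ be the change in energy.
> 2. Draw an independent exponential variable $Z_t$ of rate $\beta_t$.
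> 3. Move to the neighbor if $\Delta\le Z_t$, and otherwise stay.

Rates $0$ and $\infty$ mean $Z_t=\infty$ and $Z_t=0$. A move with $\Delta>0$ is accepted with probability $e^{-\beta_t\Delta}$, so this is the usual Metropolis rule.

Let $\mathrm{Score}(I,\beta)$ be the probability that the run visits an acceptable node. Given samples from a distribution $\mathcal D$ over instances, the learner must return an *$\varepsilon$-optimal* schedule, meaning one whose expected score is at most $\varepsilon$ below that of the best schedule of length $m$. The notation $\tilde O$ hides factors polynomial in $\log(me_{\max}/\varepsilon)$.

### 2.2 Regularity of the expected score

The schedule affects a run only through the thresholds $Z_t$. Scaling $\beta_t$ shifts $\log Z_t$ without changing the shape of its density. This gives a bound in which the instance does not appear.

**Lemma 2.1.** *Let $\beta\in(0,\infty)^m$ and $\tilde\beta_t=(1+u_t)\beta_t$, where $u$ is a random vector in $[-\frac14,\frac14]^m$. Let $u'$ be an independent copy of $u$. For every instance $I$,*
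$$\big|\mathrm{Score}(I,\beta)-\mathbb E\,\mathrm{Score}(I,\tilde\beta)\big|^2\le\frac14\left(\mathbb E\exp\Big(\sum_{t=1}^m\frac{u_tu'_t}{1+u_t+u'_t}\Big)-1\right).$$

For deterministic $u$ with $\|u\|_2^2\le\frac12$, the score changes by at most $\|u\|_2$. This is the analogue of the Lipschitz bound of Khodak et al. (2024). It permits rounding at relative accuracy $\varepsilon/\sqrt m$, which recovers the grid of Blum et al. (2021).

If $u$ has mean zero, then $\mathbb Eu_tu'_t=0$ and we can round more coarsely. Fix $\varepsilon\in(0,1]$ and set
$$\zeta=\frac{\varepsilon}{2m},\qquad R=\log\frac{e_{\max}}{\zeta^2},\qquad K=\left\lceil5R+4\Big(\frac{mR^2}{\varepsilon}\Big)^{2/5}\right\rceil.$$
Let $\mathcal G=\{\zeta e^{j\zeta}/e_{\max}:0\le j\le J\}$, where $J$ is the least integer for which the largest element is at least $\log(1/\zeta)$. Let $\mathcal S_\varepsilon$ be the set of length-$m$ schedules with entries in $\mathcal G$ and at most $4K$ stages.

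**Theorem 2.1.** *We have $\log|\mathcal S_\varepsilon|=\tilde O((m/\varepsilon)^{2/5})$. For every schedule $\beta$ of length $m$ there is a random $\tilde\beta\in\mathcal S_\varepsilon$ such that, for all instances $I$,*
$$\big|\mathrm{Score}(I,\beta)-\mathbb E\,\mathrm{Score}(I,\tilde\beta)\big|\le\varepsilon.$$

The proof (c.f. Appendix B) cuts the schedule into $O(K)$ pieces, each of length $O(m/K)$ and relative height $O(R/K)$. Each piece is replaced by a single jump at a random time, chosen so that every coordinate is unbiased. Under deterministic rounding a piece would contribute $O(mR^2/K^3)$ to the exponent in Lemma 2.1. Under unbiased rounding it contributes the square of this. The total is $O(m^2R^4/K^5)$, which explains the exponent $2/5$.

### 2.3 Competing with the best fixed schedule

Some member of a mixture does at least as well as the mixture. Hence $\mathcal S_\varepsilon$ contains an $\varepsilon$-optimal schedule for every distribution and for every sequence of instances.

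> **Algorithm 2: Search over schedules with few stages.**
> 1. Draw $n=\lceil8\varepsilon^{-2}\log(2|\mathcal S_{\varepsilon/2}|/\delta)\rceil$ instances.
> 2. Run each schedule in $\mathcal S_{\varepsilon/2}$ once on each instance.
> 3. Return a schedule with the most successes.

**Theorem 2.2.** *For every $\mathcal D$, Algorithm 2 returns an $\varepsilon$-optimal schedule with probability at least $1-\delta$. Its running time and number of local queries are at most*
$$\exp\big(\tilde O((m/\varepsilon)^{2/5})\big)\log\tfrac2\delta.$$
*Moreover, for any fixed sequence $I_1,\dots,I_T$, the bandit algorithm Tsallis-INF on $\mathcal S_\varepsilon$, seeing only the success of one run per instance, picks schedules $\beta^{(1)},\dots,\beta^{(T)}$ with*
$$\sup_\beta\sum_{j=1}^T\mathrm{Score}(I_j,\beta)-\mathbb E\sum_{j=1}^T\mathrm{Score}(I_j,\beta^{(j)})\le\varepsilon T+2\sqrt{2|\mathcal S_\varepsilon|T}.$$

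The proofs compare the laws of entire trajectories. Both theorems therefore hold for any $[0,1]$-valued function of the run, such as the fraction of the $m$ steps left when a solution is found.

## 3 A matching lower bound

We now build instances on which the best schedule must place about $m^{2/5}$ small temperature drops in a pattern that is hard to find.

### 3.1 Reading a schedule from a random walk

Fix an integer $D\le m^{12/25}$, and set $k=\lfloor m/(24D)\rfloor$ and $L=6kD$. The nodes are the binary strings of length at most $L$, and the walk starts at the empty string. The neighbors of a string are its two one-bit extensions. Its energy is one plus its number of ones, so $e_{\max}\le m$.

Each string of length $L$ has $m^2$ further children of the same energy, all absorbing. Of these, $\lfloor m^2\psi\rfloor$ are acceptable, where $\psi\in[0,1]$ is a function of the string that we choose below. No other node is acceptable.

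At step $t$ the walk appends $0$ with probability $1/2$, appends $1$ with probability $e^{-\beta_t}/2$, and otherwise stays. For the analysis we let this process continue forever, repeating the last entry of the schedule. Call the times $t_1<t_2<\cdots$ of its moves the *clock*. The steps are independent. So, given the clock, the bits are independent and the $j$th has mean $q_{t_j}$, where
$$q_t=\frac1{1+e^{\beta_t}}\in[0,\tfrac12]$$
is nonincreasing in $t$.

Split the $L$ positions into $D$ consecutive blocks. Each block consists of a *head*, a *buffer* and a *tail* of $2k$ positions each. Define
$$y_i=\frac{4D}k\big(\text{sum of the odd-position bits in head }i-\text{sum of the odd-position bits in tail }i\big),$$
and define $y'_i$ in the same way using even positions. Let $x$ and $x'$ be the conditional means of $y$ and $y'$ given the clock. Thus $x_i\ge0$ measures how much the schedule cooled during block $i$. The law of $x$ depends on the schedule but not on $\psi$.

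For a vector $w\in\{0,1\}^D$ and a graph on $[D]$ with adjacency matrix $A$, set
$$F=2\langle w,y\rangle-\langle y,y'\rangle-y^\top Ay,\qquad f(x)=2\langle w,x\rangle-\|x\|_2^2-x^\top Ax.$$
The statistic $F$ can be computed from the string, and it is a nearly unbiased estimate of $f(x)$. Each $y_i$ has conditional variance $O(D^3/m)$, which can be large. However, the quadratic noise in $F$ is only $O(\sqrt D\cdot D^3/m)$. This stays below a signal of order $D$ until $D\approx m^{2/5}$.

**Lemma 3.1.** *Fix rational $\gamma,\eta\in(0,1)$ and a degree bound $d_0$. There is $c>0$ such that the following holds for all large $m$. Let the graph have maximum degree at most $d_0$, and let $\theta\in[0,D]$. Call $(A,w,\theta)$ feasible if $f(\mathbf 1_U)\ge\theta+\gamma D$ for some $U\subseteq[D]$.*

1. *Suppose $D\le cm^{2/5}$ and take $\psi=\mathbf 1\{F\ge\theta\}$. Every schedule, of any length, has score at most $\eta+\Pr(f(x)>\theta-\gamma D)$. In the feasible case, some length-$m$ schedule has score at least $1-\eta$.*
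2. *For any $D\le m^{12/25}$ there is a choice of $\psi$, computable in polynomial time from $F$ and $\theta$, with the following properties. Every schedule, of any length, for which $f(x)\le\theta-\gamma D$ almost surely has score at most $\frac12$. In the feasible case, some length-$m$ schedule has score at least $\frac12+c\min\{1,m/(D^{5/2}\log m)\}$.*

### 3.2 Hardness of finding a near-optimal schedule

When $w$ is all ones, the maximum of $f$ over $x\ge0$ is the independence number of the graph. This leads to our main lower bound.

**Theorem 3.1.** *Assume the randomized ETH. Let $\varepsilon$ be a constant in $(0,1)$, or let $\varepsilon=m^{-a}$ for a fixed $a\in(0,\frac15]$. For every $c'\in(0,\frac25)$, no algorithm finds an $\varepsilon$-optimal schedule with probability $2/3$ in time*
$$\exp\big(O((m/\varepsilon)^{2/5-c'})\big).$$
*This holds even if $\mathcal D$ is a single instance with $e_{\max}\le m$, given by circuits of size $\mathrm{poly}(m)$, and even if the returned schedule may have any length.*

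The last clause matters because Blum et al. (2021) also allow longer schedules in their notion of approximation. Without a structural model, this relaxation does not lower the exponent.

The same construction gives three bounds that need no complexity assumption.

**Theorem 3.2.** *For $e_{\max}=m$ and all large $m$:*

1. *For each constant $\eta\in(0,1)$, there is an instance on which some length-$m$ schedule has score at least $1-\eta$, while any schedule with score above $\eta$ has $\Omega(m^{2/5})$ stages. For each $\varepsilon\in[m^{-1/5},\frac12]$, there is an instance on which every $\varepsilon$-optimal schedule has $\Omega((m/(\varepsilon\log m))^{2/5})$ stages.*
2. *Any list that contains a $\frac12$-optimal schedule for every instance has size $\exp(\Omega(m^{2/5}))$.*
3. *Any learner that accesses instances only by local queries and finds a $\frac12$-optimal schedule with probability $2/3$ needs $\exp(\Omega(m^{1/3}))$ queries.*

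The first two parts show that Theorem 2.1 is tight up to logarithmic factors, in the number of stages and, for constant $\varepsilon$, in $\log|\mathcal S_\varepsilon|$. The third rules out polynomial time in the query model.

## 4 Conclusion and limitations

Under the randomized ETH, learning a cooling schedule for arbitrary instances with polynomially bounded energies takes time $\exp((m/\varepsilon)^{2/5\pm o(1)})$. Both bounds come from one fact: a run can detect many small changes to a schedule jointly, at second order, before it can detect any one of them. The same reasoning may apply to other randomized algorithms with monotone parameter schedules.

The matching time bound is conditional, and our unconditional query bound has the smaller exponent $1/3$. We prove tightness in $\varepsilon$ only for $\varepsilon\ge m^{-1/5}$. The lower bounds with exponent $2/5$ use the requirement that the output be monotone, so they say nothing about schedules that reheat. Finally, the hard instances are artificial and Algorithm 2 is not practical. Natural problem families may admit much faster learners.

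## A Related work and comparisons

The closest work is that of Blum et al. (2021), to whom the model and the question are due. For constant accuracy they prove that $\tilde O(\sqrt m)$ samples suffice and $\tilde\Omega(m^{1/3})$ are needed. Enumerating their candidates takes time $\exp(\tilde O(\sqrt m))$, the best general bound that we know of before this work. Their polynomial-time algorithms assume a *monotone stationary graph* model, and they suggest that some assumption is necessary. Theorems 3.1 and 3.2 confirm this. Their proof that a fixed set of temperatures must have size $\tilde\Omega(\sqrt m)$ is consistent with Theorem 2.1, since $\mathcal G$ is large but each candidate uses few of its elements. They also introduced search graphs that test the current temperature statistically. Ours combine many tests that are each too weak to succeed alone.

From Khodak et al. (2024) we take the plan of Section 2: use the randomness at a threshold to prove regularity of an expected cost, discretize, and run Tsallis-INF on the observed cost. They treat a scalar parameter with a first-order bound, and they do not consider annealing or computational hardness.

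Gupta & Roughgarden (2017) ask when algorithm selection can beat brute-force search and when conditional lower bounds forbid this. Our results answer both questions for annealing. Work on other schedules, such as the learning rates studied by Sharma (2025), mainly concerns sample complexity. Eldowa et al. (2024) use overlap between the outcome distributions of policies to reduce regret. Their bandit algorithm keeps a weight for each policy, so it does not by itself shorten the search.

The identity behind Lemma 2.1 is the second-moment method for mixtures from nonparametric testing (Ingster & Suslina, 2003). There it usually proves lower bounds, whereas here it yields an algorithm. The threshold form of the Metropolis rule, rounding against a shared random threshold, and estimating a square by splitting a sample are standard devices.

## B Proofs of the upper bounds

### B.1 Proof of Lemma 2.1

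Let $g(z)\in[0,1]$ be the probability of success given the thresholds $Z=z$. It does not depend on the schedule. Let $P_\beta(z)=\prod_t\beta_te^{-\beta_tz_t}$ and $\bar P=\mathbb EP_{\tilde\beta}$. The difference of scores is $\int g\,(P_\beta-\bar P)$, whose absolute value is at most $\frac12\int|P_\beta-\bar P|$. By Cauchy–Schwarz, its square is at most $\frac14(\int\bar P^2/P_\beta-1)$. Integrating one coordinate at a time,
$$\int\frac{\bar P^2}{P_\beta}=\mathbb E\prod_t\int_0^\infty(1+u_t)(1+u'_t)\beta_te^{-(1+u_t+u'_t)\beta_tz}\,dz=\mathbb E\prod_t\Big(1+\frac{u_tu'_t}{1+u_t+u'_t}\Big).$$
All factors are positive, so $1+h\le e^h$ gives the claim. ∎

### B.2 Proof of Theorem 2.1

*Counting.* Minimality of $J$ gives
$$J\zeta\le\log(e_{\max}/\zeta)+\log\log(1/\zeta)+\zeta\le R,$$
where we used $\log v\le v-1$. So $|\mathcal G|\le1+R/\zeta$. A member of $\mathcal S_\varepsilon$ is described by $4K$ values and $4K$ lengths. Hence $|\mathcal S_\varepsilon|\le((m+1)|\mathcal G|)^{4K}$, which is the claimed size.

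*Moving to the grid.* Replace each $\beta_t$ by the largest element of $\mathcal G$ not exceeding it, or by $\min\mathcal G$ if there is none. This preserves monotonicity. For $1\le\Delta\le e_{\max}$ it changes $e^{-\beta_t\Delta}$ by at most $\zeta$:

- Below the grid, both probabilities lie in $[1-\zeta,1]$.
- Above the grid, both lie in $[0,\zeta]$.
- Within the grid, $\log\beta_t$ moves by at most $\zeta$, and the derivative with respect to $\log\beta_t$ has magnitude $\beta_t\Delta e^{-\beta_t\Delta}\le1$.

Coupling the two runs step by step shows that the score changes by at most $m\zeta=\varepsilon/2$. From now on $\beta\in\mathcal G^m$. If $K>m$ then $\beta\in\mathcal S_\varepsilon$ and we are done, so assume $K\le m$.

*Unbiased rounding.* The numbers $\log\beta_t$ lie in an interval of length $R$, which we split into $K$ equal cells. Cut $[m]$ whenever $\log\beta_t$ changes cell, and also after each multiple of $\ell=\lceil m/K\rceil\le2m/K$. By monotonicity there are at most $2K$ pieces, each of length at most $\ell$. Within a piece, any two entries have ratio at most $1+\rho$, where
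$$\rho=e^{R/K}-1\le\frac{5R}{4K}\le\frac14$$
because $R/K\le1/5$.

Consider a piece with first entry $b^-$ and last entry $b^+$. If they are equal, leave it unchanged. Otherwise draw $V$ uniformly from $(b^-,b^+)$, independently of the other pieces. Set $\tilde\beta_t=b^+$ if $\beta_t\ge V$, and $\tilde\beta_t=b^-$ otherwise.

The result is nondecreasing, has entries in $\mathcal G$, and has at most $4K$ stages. Also $\mathbb E\tilde\beta_t=\beta_t$. Thus $u_t=\tilde\beta_t/\beta_t-1$ satisfies $\mathbb Eu_t=0$ and $|u_t|\le\rho$.

*The error.* Write
$$h_t=\frac{u_tu'_t}{1+u_t+u'_t}=u_tu'_t-u_tu'_t(u_t+u'_t)+\frac{u_tu'_t(u_t+u'_t)^2}{1+u_t+u'_t}.$$
The first two terms have mean zero, since $u_t$ and $u'_t$ are independent and centered. Hence $\mathbb Eh_t\le8\rho^4$. We also have $|h_t|\le2\rho^2$. The choice of $K$ gives
$$24K\ell^2\rho^4\le96\Big(\frac54\Big)^4\frac{m^2R^4}{K^5}\le\frac{\varepsilon^2}4.\tag{1}$$

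Let $H$ be the sum of $h_t$ over one piece. By (1), $|H|\le2\ell\rho^2\le1$. Therefore
$$\mathbb Ee^H\le1+\mathbb EH+\mathbb EH^2\le1+8\ell\rho^4+4\ell^2\rho^4\le e^{12\ell^2\rho^4}.$$
The pieces are independent, so (1) gives $\mathbb E\exp(\sum_th_t)\le e^{\varepsilon^2/4}\le1+\varepsilon^2$. By Lemma 2.1 the rounding changes the score by at most $\varepsilon/2$. ∎

### B.3 Proof of Theorem 2.2

The law of $\tilde\beta$ does not depend on the instance. Averaging Theorem 2.1 over $\mathcal D$ shows that $\mathcal S_{\varepsilon/2}$ contains an $\varepsilon/2$-optimal schedule. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical success rates are within $\varepsilon/4$ of their means. The output is then $\varepsilon$-optimal. The algorithm performs $mn|\mathcal S_{\varepsilon/2}|$ annealing steps, and the candidates can be listed with polynomial overhead.

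With $d$ arms and losses in $[0,1]$, Tsallis-INF has expected regret at most $2\sqrt{2dT}$ (Abernethy et al., 2015, Corollary 3.2). Apply this with the randomness of all runs fixed in advance, and then take expectations. Summing Theorem 2.1 over the instances shows that the best arm is within $\varepsilon T$ of the best schedule. ∎

## C Proofs of the lower bounds

Throughout, $m$ is large and constants may depend on $\gamma$, $\eta$ and $d_0$. Since $D\le m^{12/25}$, we have $k\ge m/(48D)$. Hence both $k/D$ and $k^2/m$ are $\Omega(m^{1/25})$.

### C.1 Writing a set into a schedule

**Lemma C.1.** *For each $U\subseteq[D]$ there is a length-$m$ schedule whose clock, with probability at least $1-m^{-2}$, satisfies $t_L<m$ and $x=x'=\mathbf 1_U$.*

*Proof.* Let $c_i=6k(i-1)+3k$ be the center of block $i$. Starting from $M_0=0$, define recursively
$$q_t=\frac38-\frac{|\{i\in U:M_{t-1}\ge c_i\}|}{4D},\qquad\beta_t=\log\frac{1-q_t}{q_t},\qquad M_t=M_{t-1}+\frac{1+e^{-\beta_t}}2.$$
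The sequence $q_t$ is nonincreasing and lies in $[\frac18,\frac38]$, so $\beta$ is a schedule.

The number $N_t$ of moves up to time $t$ is a sum of independent Bernoulli variables with mean $M_t$. By Hoeffding's inequality, $|N_t-M_t|<k$ for all $t\le m$, except with probability at most $2me^{-2k^2/m}\le m^{-2}$.

On this event $N_{m-1}>(m-1)/2-k\ge m/4\ge L$, so $t_L<m$. Also $|M_{t_j-1}-(j-1)|<k$ for all $j\le L$. Thus $M_{t_j-1}\in(c_{i-1},c_i)$ when $j$ is in head $i$, and $M_{t_j-1}\in(c_i,c_{i+1})$ when $j$ is in tail $i$. So $q_{t_j}$ is constant on the head and constant on the tail, and the two values differ by $\mathbf 1_U(i)/(4D)$. ∎

### C.2 Concentration of the statistic

We use the following consequence of the Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1). Suppose $\xi$ has independent, centered coordinates that are sub-Gaussian with variance proxy $\sigma^2$, and $Q$ has zero diagonal. Then for an absolute constant $C_0$ and all $s\ge1$,
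$$\Pr\big(|\xi^\top Q\xi|>C_0\sigma^2s\|Q\|_F\big)\le2e^{-s}.$$

**Lemma C.2.** *There is an integer constant $C$ with the following property. Fix $s\ge1$, and set $\nu=CsD^{7/2}/m$ and $Y=16(D+\nu)$. Fix any schedule and condition on any clock. Then $\mu=\mathbb E[F\mid\text{clock}]$ satisfies $|\mu-f(x)|\le\gamma D/10$. Moreover, with conditional probability at least $1-4e^{-s}$:*

1. *if $\|x\|_2^2\le Y$, then $|F-f(x)|\le\gamma D/2+2\nu$;*
2. *if $\|x\|_2^2>Y$, then $F\le-D$.*

*Proof.* Let $r_i\ge0$ be the drop in $q_{t_j}$ from the first to the last position of block $i$. Then $\sum_ir_i\le\frac12$ and
$$0\le x_i\le4Dr_i\le2D.\tag{2}$$
In a head or a tail, the sum of the odd-position means minus the sum of the even-position means lies in $[0,r_i]$, by monotonicity. Hence $|x_i-x'_i|\le4Dr_i/k$, and $\|x-x'\|_1\le2D/k\le1$.

Let $\xi=y-x$ and $\xi'=y'-x'$. Their $2D$ coordinates use disjoint bits, so they are independent and centered. By Hoeffding's lemma each is sub-Gaussian with variance proxy
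$$\sigma^2=8D^2/k\le384D^3/m.\tag{3}$$
Since $A$ has zero diagonal, $\mu=f(x)-\langle x,x'-x\rangle$. So $|\mu-f(x)|\le4D^2/k\le\gamma D/10$.

Next, expand
$$F-\mu=\big[\langle2w-x'-2Ax,\xi\rangle-\langle x,\xi'\rangle\big]-\big[\langle\xi,\xi'\rangle+\xi^\top A\xi\big].$$
The first bracket is a linear form whose coefficient vector has norm $O(\sqrt{D+\|x\|_2^2})$, because $\|A\|_2\le d_0$. The second is a quadratic form in $(\xi,\xi')$ with zero diagonal and Frobenius norm $O(\sqrt D)$. With probability at least $1-4e^{-s}$ we therefore have
$$|F-\mu|=O\Big(\sigma\sqrt{s(D+\|x\|_2^2)}+\sigma^2s\sqrt D\Big).$$
Apply the AM–GM inequality to the first term and use (3). For a large enough $C$ this gives
$$|F-f(x)|\le\frac\gamma{100}(D+\|x\|_2^2)+\nu+\frac{\gamma D}{10}.\tag{4}$$

If $\|x\|_2^2\le Y$, the right side of (4) is at most $0.27\gamma D+1.16\nu$, which proves the first claim.

If $\|x\|_2^2>Y$, the right side is at most $\|x\|_2^2/4$. Since $x\ge0$ we have $x^\top Ax\ge0$, so $f(x)\le2\sqrt D\|x\|_2-\|x\|_2^2\le-\|x\|_2^2/2$. Hence $F\le-\|x\|_2^2/4\le-D$. ∎

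### C.3 Proof of Lemma 3.1

A schedule of any length has score at most $\mathbb E\psi$. A schedule of length $m$ has score at least $\mathbb E[\psi\mathbf 1\{t_L<m\}]-m^{-2}$.

*Part 1.* Take $s=\lceil\log(8/\eta)\rceil$, and choose $c$ so that $D\le cm^{2/5}$ implies $\nu\le\gamma D/5$. The event of Lemma C.2 has conditional probability at least $1-\eta/2$.

On this event, either $|F-f(x)|\le0.9\gamma D$ or $F<0\le\theta$. In both cases $f(x)\le\theta-\gamma D$ implies $F<\theta$, which gives the upper bound.

In the feasible case, use the schedule of Lemma C.1. When $x=\mathbf 1_U$ we have $\|x\|_2^2\le Y$, so $F\ge\theta$ on the same event. The score is at least $1-\eta/2-2m^{-2}\ge1-\eta$.

*Part 2.* Take $s=\lceil5\log m\rceil$ and $B=2(d_0+2)Y$. Let $\psi$ be $\frac12+(F-\theta)/B$, clipped to $[0,1]$. By the definition of $Y$,
$$\frac DB=\Omega\Big(\min\Big\{1,\frac m{D^{5/2}\log m}\Big\}\Big)=\Omega\Big(\frac{m^{-1/5}}{\log m}\Big).\tag{5}$$

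Condition on the clock, and suppose first that $\|x\|_2^2\le Y$. Then
$$|f(x)|\le2\sqrt{DY}+(1+d_0)Y\le(d_0+\tfrac32)Y,$$
and $\theta\le Y/16$. On the event of Lemma C.2 we also have $|F-f(x)|\le Y/8$. So $|F-\theta|\le B/2$ and no clipping occurs.

The complementary event has probability at most $4m^{-5}$. We always have $|F-\theta|=O(D^3)\le m^2$, because $|y_i|,|y'_i|\le4D$. Therefore
$$\Big|\mathbb E[\psi\mid\text{clock}]-\frac12-\frac{\mu-\theta}B\Big|\le m^{-2}.\tag{6}$$

If instead $\|x\|_2^2>Y$, Lemma C.2 gives $\mathbb E[\psi\mid\text{clock}]\le\frac12-D/B+m^{-2}$.

In both cases, $f(x)\le\theta-\gamma D$ implies
$$\mathbb E[\psi\mid\text{clock}]\le\tfrac12-0.9\gamma D/B+m^{-2}\le\tfrac12,$$
where the last step uses (5).

In the feasible case, the schedule of Lemma C.1 has $t_L<m$ and $\mu=f(\mathbf 1_U)\ge\theta+\gamma D$ with probability at least $1-m^{-2}$. By (6) its score is at least $\frac12+\gamma D/B-3m^{-2}$. Applying (5) completes the proof. ∎

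### C.4 Proof of Theorem 3.1

Write $\alpha(G)$ for the independence number of a graph $G$. We use two known facts.

**Fact 1** (Motzkin & Straus, 1965). If $G$ has adjacency matrix $A$, then $\|x\|_2^2+x^\top Ax\ge\|x\|_1^2/\alpha(G)$ for all $x\ge0$.

**Fact 2.** There are constants $d_0$ and $\gamma>0$ such that, under the randomized ETH, for every $b>0$ no bounded-error algorithm running in time $\exp(O(D^{1-b}))$ distinguishes $\alpha(G)\ge D/3$ from $\alpha(G)\le(\frac13-2\gamma)D$ on $D$-vertex graphs of maximum degree at most $d_0$.

Fact 2 is the standard combination of four reductions:

- The sparsification lemma (Impagliazzo et al., 2001) reduces 3-SAT on $n$ variables to formulas with $O(n)$ clauses.
- The PCP of Dinur (2007) creates a constant gap, with perfect completeness and size $n\,\mathrm{polylog}\,n$.
- The reduction of Papadimitriou & Yannakakis (1991) bounds the occurrences of each variable, with linear blow-up.
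- The usual graph with one triangle per clause then has bounded degree. Its independence number is the maximum number of simultaneously satisfiable clauses.

Given such a graph, take $w$ to be all ones and $\theta=(\frac13-\gamma)D$. If $U$ is an independent set of size at least $D/3$, then $f(\mathbf 1_U)=|U|\ge\theta+\gamma D$, so the triple is feasible. In the other case, Fact 1 shows that for every $x\ge0$,
$$f(x)\le2\|x\|_1-\|x\|_1^2/\alpha(G)\le\alpha(G)\le\theta-\gamma D.$$

For constant $\varepsilon$, use Lemma 3.1(1) with a rational $\eta\le(1-\varepsilon)/3$ and $m=\lceil(D/c)^{5/2}\rceil$. In the first case an $\varepsilon$-optimal schedule has score at least $2\eta$. In the second case every schedule has score at most $\eta$.

For $\varepsilon=m^{-a}$, use Lemma 3.1(2) with $m=\lceil(D^{5/2}\log^2D)^{1/(1+a)}\rceil$. Then $D^{5/2}\le m^{6/5}$, so $D\le m^{12/25}$. Also $m/(D^{5/2}\log m)=\Omega(\varepsilon\log D)$. For large $D$, an $\varepsilon$-optimal schedule thus has score at least $\frac12+\varepsilon$ in the first case. In the second case every schedule has score at most $\frac12$.

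In both settings $m/\varepsilon=\tilde O(D^{5/2})$, and circuits for the instance can be built in polynomial time. Run the supposed learner, and estimate the score of its output from $\mathrm{poly}(m)$ runs of Algorithm 1. The length of the output is at most the learner's running time. We have thus distinguished the two cases in time $\exp(\tilde O(D^{1-5c'/2}))$, with bounded error after a constant number of repetitions. This contradicts Fact 2. ∎

### C.5 Proof of Theorem 3.2

Take $A=0$ throughout, so that $f(x)=\|w\|_2^2-\|x-w\|_2^2$.

*Part 1.* Let $w$ be all ones, $\theta=D/2$ and $\gamma=1/4$. This is feasible with $U=[D]$. By (2), $x_i>0$ only if the temperature changes during block $i$. For a schedule with at most $D/4$ stages, $x$ therefore has at most $D/4$ nonzero coordinates. Hence
$$f(x)=\sum_i(2x_i-x_i^2)\le D/4=\theta-\gamma D.$$

Lemma 3.1(1) with $D=\lfloor cm^{2/5}\rfloor$ gives the first statement. For $\varepsilon$ below a small constant, the second follows from Lemma 3.1(2) with $D=\lfloor c''(m/(\varepsilon\log m))^{2/5}\rfloor$ and $c''$ small. For larger $\varepsilon\le\frac12$ it follows from the first statement with $\eta=1/8$.

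*Part 2.* By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of $\{0,1\}^D$. Greedy selection thus gives at least $e^{D/8}$ vectors at pairwise distance at least $D/4$. At most one of them has weight below $D/32$. Discard it, and call the remaining set $\mathcal W$. The Euclidean balls
$$\mathcal B_w=\{v:\|v-w\|_2^2<D/16\},\qquad w\in\mathcal W,$$
are disjoint.

For each $w\in\mathcal W$, apply Lemma 3.1(1) with $\gamma=1/32$, $\eta=1/8$, $D=\lfloor cm^{2/5}\rfloor$ and $\theta=\|w\|_2^2-\gamma D$. This is feasible with $\mathbf 1_U=w$. A $\frac12$-optimal schedule has score at least $3/8$, so it has $\Pr(x\in\mathcal B_w)\ge1/4$.

The law of $x$ does not depend on $w$. One schedule therefore serves at most four of these instances, and the list has at least $(e^{D/8}-1)/4$ members.

*Part 3.* Now take $D=\lfloor m^{1/3}/50\rfloor$, with $\mathcal W$ as above. For $w\in\mathcal W$ use $\psi=\mathbf 1\{y\in\mathcal B_w\}$. By (3), $\sigma^2\le1/256$. When $x=w$, Markov's inequality gives $\Pr(y\notin\mathcal B_w)\le16\sigma^2\le1/16$. By Lemma C.1, the optimal score is at least $7/8$.

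These instances differ only in their acceptable sets, which are disjoint. Fix the learner's randomness, and run it for at most $N$ queries on the instance with no acceptable nodes. Its queries touch at most $N$ of the acceptable sets, and on every other instance it behaves identically.

A run reaches at most one absorbing node, so the scores of the output on all these instances sum to at most one. It thus has score at least $3/8$ on at most two of them. For uniformly random $w$, a learner making at most $N$ queries succeeds with probability at most $(N+2)/|\mathcal W|$. Hence $N=\exp(\Omega(m^{1/3}))$. ∎

### C.6 Undirected search graphs

The instances above are directed trees. The lower bounds also hold for undirected graphs, for schedules of any length up to a fixed polynomial $\bar m\ge m$.

Extend each absorbing node by a path of constant energy down to depth $\bar m$. Recursively replace each child by $\bar mm^3$ copies of its subtree, and then forget the edge directions. A step proposes the parent with probability at most $1/(\bar mm^3)$, and otherwise behaves as before. Every score therefore changes by at most $m^{-3}$, which is negligible compared with all the gaps used above. Nodes still have names of polynomial length, and local queries still take polynomial time.
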